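\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\T}{{\mathsf T}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
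\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{Lipschitz Regularity and the Airy Law\\ at the Noise Edge of Graphon Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the fluctuations of adjacency eigenvalues at the upper edge of the noise spectrum of a dense graphon random graph, for graphons of arbitrary rank that are piecewise Lipschitz and bounded away from $0$ and $1$. Along a set of sample sizes $n$ of density one, the eigenvalues that follow an explicit, possibly diverging, number of outliers have Airy$_1$ statistics around an explicit random center. The first of them has a Tracy--Widom limit if $\int W(x,y)(1-W(x,y))\,dy$ is constant in $x$, and a Gaussian limit otherwise. The restriction on $n$ cannot be removed, even for analytic graphons.

The Lipschitz exponent is sharp. We exhibit a graphon with modulus of continuity $O(h\log(1/h))$ for which the Airy limit fails along every set of positive upper density. Along suitable subsequences its edge eigenvalues converge instead to a point process with no largest point, built from infinitely many weighted chi-square series. Both results follow from one limit theorem in which the number of modes near the detection threshold may be of order $n^{1/3}$.
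\end{abstract}

\section{Introduction}

A spectral method for networks has to decide where the informative eigenvalues end and the noise begins. The first noise eigenvalue follows the Tracy--Widom law for dense Erd\H os--R\'enyi graphs \citep{ekyy} and balanced block models \citep{hly}, and this law underlies tests for the number of communities \citep{bs,lei}. For general graphons, the distributional theory has concentrated on the other end of the spectrum. Following \citet{kg}, \citet{ch} found a dichotomy between Gaussian and weighted chi-square limits for the largest eigenvalue when the graphon is Lipschitz. \citet{aalipur} proved the dichotomy for every simple nonzero eigenvalue of every measurable graphon, and so showed that smoothness plays no part in it.

This paper treats the eigenvalues attached to the spectral point that those results exclude, namely zero. The noise spectrum has width of order $\sqrt n$, and a mode of the graphon produces an outlier once its eigenvalue exceeds a threshold of order $n^{-1/2}$. When the rank is infinite, new modes keep crossing this threshold as $n$ grows, so there may be no gap between signal and noise. We ask whether a first noise eigenvalue can still be identified, and what its law is.

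For graphons bounded away from $0$ and $1$, the answer depends on smoothness, and the critical exponent is the Lipschitz one. If the graphon is piecewise Lipschitz, then for a density-one set of $n$ the noise starts at a deterministic index and has Airy statistics. Its first eigenvalue obeys a Gaussian or Tracy--Widom dichotomy (Theorem~\ref{thm:lip}). Losing one logarithm in the modulus of continuity can destroy the Airy limit (Corollary~\ref{cor:sharp}), and we identify the processes that replace it (Theorem~\ref{thm:crit}).

The closest random matrix results are the following. For the centered adjacency matrix we use the local law of \citet{aek} and the edge universality of \citet{aeks}. The latter theorem allows a mean, but it requires a bounded deterministic resolvent near a regular edge, which modes close to the threshold rule out. Finitely many spikes are treated by \citet{bbp}, \citet{ky}, \citet{bv} and \citet{lz}. For the complex Gaussian ensemble, \citet{peche} allows a growing rank. Determinantal Airy processes with several parameters, or a summable sequence of them, appear in \citet{bp} and \citet{dimitrov}. The competition between a Gaussian edge location and Tracy--Widom fluctuations was found for random diagonal deformations by \citet{ls}. To our knowledge, no edge limit was previously known for a graphon of infinite rank.

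Our proof adds the modes one at a time. In the limit, the first step is governed by the Airy--Green function of \citet{bgs}, which builds on \citet{aw}. Related interlacing chains appear in \citet{nv} and \citet{landon}. We also use the cumulant method of \citet{kkp} and a loop-equation moment bound in the spirit of \citet{bmp}. The new ingredient is a chi-square identity that holds uniformly over the intermediate deformations. It shows that modes with a small sum of squared strengths merely translate the edge process, even when the sum of their absolute strengths diverges slowly.

Section~\ref{sec:prelim} defines the model, the edge constants and the limit processes. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} discusses their scope. Proofs are in Section~\ref{sec:proof} and the appendices.

\section{Preliminaries}\label{sec:prelim}

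Let $W:[0,1]^2\to[0,1]$ be symmetric, and let $U,U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Given these variables, the symmetric matrix $\mathbf A_n$ has zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(W(U_i,U_j))$ for $i<j$. Its conditional mean is $\mathbf K_n$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of matrices are listed in decreasing order.

Put $s=W(1-W)$ and let $S$ be the integral operator with kernel $s$. Under Assumption~\ref{ass} below, Lemma~\ref{lem:edge} gives a unique number $\tau$ and unique functions $g,b$, bounded above and below by positive constants, such that
\begin{equation}\label{eq:edge}
1/g+Sg=\tau,\qquad g^2Sb=b,\qquad \textstyle\int b=1.
\end{equation}
The function $\chi=b/g$ has mean $\tau/2$. Set
\[
\sigma^2=\Var\chi(U),\qquad \kappa=\E\chi(U)^3,\qquad \beta=\int_0^1W(x,x)b(x)\,dx .
\]
The random edge and the rescaled eigenvalues are
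\begin{equation}\label{eq:xi}
L_n=\tau\sqrt n-\beta+\frac1{\sqrt n}\sum_{i=1}^n\Bigl(\chi(U_i)-\frac\tau2\Bigr),
\qquad
\xi_{n,a}=\kappa^{-1/3}n^{1/6}\bigl(\lambda_a(\mathbf A_n)-L_n\bigr).
\end{equation}

The relevant modes are weighted by $g$. Let $\mu_k$ be the nonzero eigenvalues of the kernel $\sqrt{g(x)}\,W(x,y)\sqrt{g(y)}$, with multiplicity. Choose $\psi_k$ so that
\[
\int_0^1W(x,y)g(y)\psi_k(y)\,dy=\mu_k\psi_k(x)\quad\text{for all }x,\qquad \int_0^1 g\psi_k\psi_l=\delta_{kl}.
\]
Define
\begin{equation}\label{eq:theta}
k_n=\#\{k:\sqrt n\mu_k>1\},\qquad
\vartheta_k=\frac{\sqrt n\mu_k}{1-\sqrt n\mu_k},\qquad
\Lambda_n(x)=\sum_k|\vartheta_k|\psi_k(x)^2 .
\end{equation}
Let $t^{(n)}$ be the eigenvalue sequence, and $\alpha^{(n)}$ the trace, of the operator
\begin{equation}\label{eq:popT}
(\kappa n)^{-1/3}\sum_k\vartheta_k\,(\sqrt b\,\psi_k)\otimes(\sqrt b\,\psi_k),
\end{equation}
whenever $\sum_k|\vartheta_k|<\infty$. Since $b\asymp g$, we have $\norm{t^{(n)}}_2\asymp n^{-1/3}\norm{\vartheta}_2$. As in \citet{kg}, $\delta_2$ denotes the $\ell^2$ distance between sequences padded with zeros, minimized over rearrangements.

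We next describe the limits. Let $\mathcal H$ be the space of analytic functions $h$ on the upper half-plane with $\im h\le0$, under locally uniform convergence. We extend them by $h(\bar\zeta)=\overline{h(\zeta)}$. Each has a representation
\[
h(\zeta)=c_h-c_h'\zeta+\int\Bigl(\frac1{\zeta-x}+\frac x{1+x^2}\Bigr)\nu_h(dx),\qquad c_h\in\mathbb R,\quad c_h'\ge0,
\]
and $h\mapsto\nu_h$ is vaguely continuous. The representation and the Schwarz--Pick lemma give
\begin{equation}\label{eq:pick}
|h'(\zeta)|\le\frac{|\im h(\zeta)|}{\im\zeta},\qquad
|h''(\zeta)|\le\frac{2|\im h(\zeta)|}{(\im\zeta)^2},\qquad
|h(\zeta)|\le\frac{|\zeta-\bar\zeta'|^2}{\im\zeta\,\im\zeta'}\,|h(\zeta')| .
\end{equation}
In particular, random elements of $\mathcal H$ are tight as soon as their values at one point are tight.

Let $x_1>x_2>\cdots$ be the Airy$_1$ point process, so that $x_1$ has the Tracy--Widom law $\mathrm{TW}_1$. Put
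\begin{equation}\label{eq:a0}
\mathfrak a_0(\zeta)=\lim_{N\to\infty}\Bigl\{\sum_a\Bigl(\frac1{\zeta-x_a}-\frac1{\ii N-x_a}\Bigr)-\sqrt{\ii N}\Bigr\}.
\end{equation}
The limit along integers exists almost surely, by Lemma~\ref{lem:base}. Given a real sequence $t\in\ell^2$ and independent standard normal variables $Z_{j,a}$, define recursively
\begin{equation}\label{eq:chain}
\mathfrak q_j(\zeta)=\mathfrak a_{j-1}(\zeta)+\sum_a\frac{Z_{j,a}^2-1}{\zeta-y_a},
\qquad
\mathfrak a_j=\mathfrak a_{j-1}+\partial_\zeta\log(1-t_j\mathfrak q_j),
\end{equation}
where the $y_a$ are the poles of $\mathfrak a_{j-1}$. The series converges because $\sum_a|\zeta-y_a|^{-2}<\infty$. If $t_j\ne0$, the solutions of $t_j\mathfrak q_j=1$ are real and interlace the $y_a$. By the exponential representation of Herglotz functions, $\mathfrak a_j$ lies in $\mathcal H$, has no linear term, and has these solutions as its poles, each with residue one. Lemma~\ref{lem:limit} shows that $\mathfrak a_j(\,\cdot+t_1+\dots+t_j)$ converges almost surely in $\mathcal H$. We write $\Ai[t]$ for the point process of poles of the limit. Thus $\Ai[0]$ is the Airy$_1$ process. Convergence of point processes always refers to the vague topology.

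\section{Main Results}\label{sec:main}

We say that $W$ has a property \emph{piecewise} if $[0,1]$ can be partitioned into finitely many intervals of positive length so that the property holds on each product of two of them.

\begin{assumption}\label{ass}
The graphon $W$ is piecewise $\frac12$-H\"older, and $c_0\le W\le1-c_0$ for some $c_0>0$.
\end{assumption}

\begin{theorem}[Noise edge of a Lipschitz graphon]\label{thm:lip}
Let $W$ satisfy Assumption~\ref{ass} and be piecewise Lipschitz. There is a deterministic set $\mathcal N\subset\mathbb N$ of density one such that, as $n\to\infty$ in $\mathcal N$, for every fixed $m$,
\begin{equation}\label{eq:airy}
\xi_{n,k_n}\to_p+\infty,\qquad
(\xi_{n,k_n+1},\dots,\xi_{n,k_n+m})\Rightarrow(x_1,\dots,x_m).
\end{equation}
Along $\mathcal N$, the first noise eigenvalue has the following limit.
\begin{enumerate}
\item \textbf{Non-degenerate case.} If $x\mapsto\int s(x,y)\,dy$ is not constant, then $\sigma^2>0$ and
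\[
\lambda_{k_n+1}(\mathbf A_n)-\tau\sqrt n+\beta\Rightarrow N(0,\sigma^2).
\]
\item \textbf{Degenerate case.} If $\int s(x,y)\,dy\equiv\bar s$, then
\[
\frac{n^{1/6}}{\sqrt{\bar s}}\Bigl(\lambda_{k_n+1}(\mathbf A_n)-2\sqrt{\bar sn}+\int_0^1W(x,x)\,dx\Bigr)\Rightarrow\mathrm{TW}_1 .
\]
\end{enumerate}
If $W$ has finite rank, one may take $\mathcal N=\mathbb N$.
\end{theorem}

\begin{remark}
No assumption is made on the rank, the multiplicities or the gaps of the spectrum. Section~\ref{sec:analytic} shows that an infinite exceptional set of $n$ can be necessary.
\end{remark}

The next theorem also covers the critical decay $|\mu_k|\asymp k^{-3/2}$.

\begin{theorem}[Edge limit with many near-critical modes]\label{thm:crit}
Let $W$ satisfy Assumption~\ref{ass} and
\begin{equation}\label{eq:chris}
\sup_x\sum_{k:\,|\mu_k|\ge\epsilon}\psi_k(x)^2\le C\epsilon^{-2/3}\qquad\text{for all }\epsilon>0 .
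\end{equation}
Let $n\to\infty$ along a sequence on which
\begin{equation}\label{eq:cond}
\sum_k|\vartheta_k|\le n^{1/3}\log^2n,\qquad\int_0^1\Lambda_n^2=o(n),\qquad\delta_2(t^{(n)},t)\to0
\end{equation}
for some $t\in\ell^2$. Then:
\begin{enumerate}
\item The point process $\{\xi_{n,a}-\alpha^{(n)}\}_{a\le n}$ converges in distribution to $\Ai[t]$.
\item If $t=0$ and $\alpha^{(n)}\to0$, then \eqref{eq:airy} holds.
\item If $t$ has infinitely many negative entries, then $\Ai[t]$ is almost surely unbounded above.
\end{enumerate}
\end{theorem}

\subsection{Proof strategy}

After a diagonal rescaling, $\mathbf A_n/\sqrt n$ becomes $H+D$, where $H$ is conditionally centered and $D$ is the sampled kernel. Near the edge the resolvent of $H$ is close to the diagonal matrix $g$, and the effect of $D$ is measured by $T=D(1-gD)^{-1}$. The operator \eqref{eq:popT} is the rescaled population version of $T$.

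The exponent can be read off as follows. If about $r$ modes have $\sqrt n\mu_k\asymp1$, then for a typical $n$ the nearest one is at distance about $1/r$ from the threshold, and $\norm{t^{(n)}}_2$ is about $rn^{-1/3}$. Lipschitz kernels have $|\mu_k|=o(k^{-3/2})$, which says that $r=o(n^{1/3})$.

There is no room in this count. The corresponding bound on $\norm{t^{(n)}}_1$ has an extra logarithm, and the local law loses a factor $n^\epsilon$. We therefore split $T$ into rank-one terms that are orthogonal for the weight $b$ and add them in succession. Lemma~\ref{lem:stein} shows that each step obeys the integration-by-parts identity of the chi-square series in \eqref{eq:chain}, with a polynomially small error. This identifies the first $J$ steps. In a moving frame, the remaining steps form an approximate martingale whose size is controlled by $\sum_{j>J}t_j^2$.

\subsection{Implications for the role of smoothness}

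\begin{corollary}[The Lipschitz exponent is sharp]\label{cor:sharp}
There are a constant $a>0$ and a graphon $W$, bounded away from $0$ and $1$ and with modulus of continuity $O(h\log(1/h))$, with the following property. If the fractional part of $an^{1/3}$ tends to $u\in(0,1)$, then
\[
\{\xi_{n,j}\}_{j\le n}\ \Rightarrow\ \Ai\Bigl[\Bigl(\frac{2a}{3(m-u)}\Bigr)_{m\in\mathbb Z}\Bigr]-\frac{2\pi a}3\Bigl(\frac1{\sqrt3}+\cot\pi u\Bigr),
\]
where $\mathbb Z$ is enumerated in any order. The limit is almost surely unbounded above. Consequently \eqref{eq:airy} fails along every set of positive upper density, whatever index is used in place of $k_n$.
\end{corollary}

The proof is in Section~\ref{sec:loglip}. This graphon is H\"older of every order less than one.

\section{Examples}\label{sec:examples}

\subsection{Two-block models}

Take the two block models of \citet{aalipur}, with edge probability $p$ inside blocks and $q$ across, where $0<q<p<1$. Here $k_n=2$ for large $n$. With equal blocks, $\bar s=(p(1-p)+q(1-q))/2$ and
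\[
\bar s^{-1/2}n^{1/6}\bigl(\lambda_3(\mathbf A_n)-2\sqrt{\bar sn}+p\bigr)\Rightarrow\mathrm{TW}_1.
\]
With block proportions $1/3$ and $2/3$, the limit of $\lambda_3(\mathbf A_n)$ is Gaussian unless $p+q=1$, in which case it is again Tracy--Widom.

\subsection{Brownian kernel}

The graphon $W(x,y)=(1+\min\{x,y\})/4$ is Lipschitz and has $\mu_k\asymp k^{-2}$, so $k_n\asymp n^{1/4}$. Since $W\le1/2$, the function $\int s(x,y)\,dy$ is strictly increasing. Along $\mathcal N$, the first noise eigenvalues therefore share a Gaussian displacement of order one, while their gaps follow the Airy law on the scale $n^{-1/6}$.

\subsection{An analytic kernel with exceptional sample sizes}\label{sec:analytic}

Consider
\begin{equation}\label{eq:hankel}
W(x,y)=\frac12+2\sum_{k\ge1}c_k\cos2\pi k(x+y),\qquad \sum_k|c_k|<\frac14 .
\end{equation}
These graphons are degenerate, with $\bar s=\frac14-2\sum c_k^2$, $g=\bar s^{-1/2}$, $b=1$ and $\kappa=\bar s^{3/2}$. The numbers $\mu_k$ are $1/(2\sqrt{\bar s})$ and $\pm|c_k|/\sqrt{\bar s}$. The $\psi_k$ are uniformly bounded trigonometric functions, and $t^{(n)}=n^{-1/3}\vartheta$.

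Take $c_k=2^{-k-3}$, and choose $n=n_k$ with $1-\sqrt{n/\bar s}\,c_k\sim n^{-1/3}$. The other modes contribute $O(\log n)$ to $\norm\vartheta_1$. Theorem~\ref{thm:crit} applies with $t=(1,0,0,\dots)$ and $\alpha^{(n)}\to1$, so $\{\xi_{n,a}\}$ converges to the solution set of $\mathfrak q_1=1$. On $(x_1,\infty)$ the function $\mathfrak q_1$ decreases from $+\infty$ to $-\infty$, since $|x_a|\asymp a^{2/3}$ for large $a$. The largest limit point thus exceeds $x_1$ almost surely, and \eqref{eq:airy} fails along $(n_k)$.

\subsection{A log-Lipschitz kernel}\label{sec:loglip}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
In \eqref{eq:hankel} take $c_k=\epsilon_kk^{-3/2}/12$, where the $\epsilon_k$ are the Rudin--Shapiro signs. These satisfy $\sup_x|\sum_{k\le N}\epsilon_ke^{2\pi\ii kx}|\le C\sqrt N$ \citep{rudin}. By partial summation, the block $2^j\le k<2^{j+1}$ of the series is $O(2^{-j})$ and has derivative $O(1)$. Summing $\min(h,2^{-j})$ over $j$ gives the modulus of continuity. Condition \eqref{eq:chris} holds because the $\psi_k$ are bounded.

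Put $a=(144\bar s)^{-1/3}$ and $r=an^{1/3}$. Apart from the constant mode, the values of $\sqrt n\mu$ are $\pm(r/k)^{3/2}$. The corresponding values of $\vartheta$ are
\[
\vartheta_k^+=\frac1{(k/r)^{3/2}-1},\qquad\vartheta_k^-=-\frac1{(k/r)^{3/2}+1}.
\]
Suppose that $r-\lfloor r\rfloor\to u\in(0,1)$. Then $\norm\vartheta_1=O(r\log r)$, which gives the first two conditions in \eqref{eq:cond}. We have $\norm{\vartheta^-}_2^2=O(r)$ and $|\vartheta_k^+|\le Cr/|k-r|$, and $n^{-1/3}\vartheta^+_{\lfloor r\rfloor+m}\to2a/(3(m-u))$ for each $m\in\mathbb Z$. Dominated convergence gives the third condition. Finally,
\[
\alpha^{(n)}=\frac{2a}r\sum_{k\ge1}\frac1{(k/r)^3-1}+o(1)
\longrightarrow2a\Bigl(\mathrm{p.v.}\!\int_0^\infty\frac{dy}{y^3-1}+\frac13\,\mathrm{p.v.}\!\sum_{m\in\mathbb Z}\frac1{m-u}\Bigr),
\]
as one sees by subtracting the pole $1/(3(y-1))$ on $(0,2)$. The principal values equal $-\pi/(3\sqrt3)$ and $-\pi\cot\pi u$. Parts (1) and (3) of Theorem~\ref{thm:crit} give the limit and its unboundedness.

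The sequence $an^{1/3}$ is equidistributed modulo one, so every set of positive upper density contains a subsequence of this kind. Along it, \eqref{eq:airy} would force convergence to the Airy$_1$ process, which is bounded above.
\end{proof}

\section{Discussion}\label{sec:discussion}

The two ends of the signal spectrum behave differently. For a fixed nonzero eigenvalue, the limit theory of \citet{aalipur} is insensitive to regularity. At the noise edge, regularity limits how many modes can approach the threshold at once, and the Lipschitz class is the largest H\"older class that guarantees an Airy limit for most $n$.

The results also bear on rank selection. Even for smooth graphons, a Tracy--Widom calibration of $\lambda_{k_n+1}(\mathbf A_n)$ around a deterministic center is valid only in the degenerate case. Ratios of gaps, such as $(\lambda_{k_n+1}-\lambda_{k_n+2})/(\lambda_{k_n+2}-\lambda_{k_n+3})$, have limits along $\mathcal N$ that do not depend on $W$ in either case. In the example of Corollary~\ref{cor:sharp}, outliers and noise eigenvalues merge into one point process.

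We do not treat decay slower than $k^{-3/2}$, graphons that reach $0$ or $1$, or sparse graphs. Estimating $k_n$ and $L_n$ from one observed graph is a further question.

\section{Proof of the main theorems}\label{sec:proof}

We identify vectors with diagonal matrices and write $\av u=n^{-1}\sum_iu_i$. Call a symmetric $n\times n$ matrix $S_n$ a \emph{profile} if
\[
n(S_n)_{ij}=s(u_i,u_j)+O(n^{-1/2})\quad(i\ne j),\qquad0\le n(S_n)_{ii}\le1,
\]
for points $u_i\in[0,1]$ whose empirical distribution function is within $n^{-1/3}$ of the uniform one. By Lemma~\ref{lem:edge}, the system \eqref{eq:edge}, with $S_n$ and $\av\cdot$ in place of $S$ and $\int$, has a unique positive solution $(\tau_n,g_n,b_n)$. Put
\[
\kappa_n=\av{(b_n/g_n)^3},\qquad\ell=\kappa_n^{1/3}n^{-2/3},\qquad\omega=n\ell,\qquad\Psi=n^{-1/3}.
\]
The following result is proved in Appendices~\ref{app:B} and~\ref{app:C}.

\begin{proposition}[Deformations of unbounded rank]\label{prop:def}
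Let $H$ be real symmetric with zero diagonal and independent centered entries above it. Suppose that $|H_{ij}|\le n^{-1/2}$ and that the variances form a profile. Let $D$ be deterministic and symmetric, with $1-g_nD$ invertible. Put $T=D(1-g_nD)^{-1}$, and let $t_1,\dots,t_n$ be the eigenvalues of $\omega^{-1}b_n^{1/2}Tb_n^{1/2}$. Assume:
\begin{itemize}
\item[(T1)] $\norm{Ty}_\infty\le C\Psi(\norm y+\norm{Ty})$ for all $y\in\mathbb R^n$;
\item[(T2)] $\sum_j|t_j|\le n^{o(1)}$ and $\sum_j\min(|t_j|,n^{-1/3-1/50})\le Cn^{-1/150}$;
\item[(T3)] $\delta_2((t_j)_j,t^\infty)\to0$ for some $t^\infty\in\ell^2$.
\end{itemize}
Put $\tilde\xi_a=(\lambda_a(H+D)-\tau_n)/\ell$. Then $\{\tilde\xi_a-\sum_jt_j\}_a\Rightarrow\Ai[t^\infty]$. If $t^\infty=0$ and $\sum_jt_j\to0$, then \eqref{eq:airy} holds for $\tilde\xi$, with $k_n$ replaced by the number of eigenvalues of $g_n^{1/2}Dg_n^{1/2}$ that exceed one, and with $\tilde\xi_0=+\infty$.
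\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Put $\theta_i=1+W(U_i,U_i)/(\tau\sqrt n)$ and, for all $i,j$,
\begin{equation}\label{eq:HD}
H_{ij}=\frac{(\mathbf A_n-\mathbf K_n)_{ij}}{\sqrt{n\theta_i\theta_j}},\qquad
D_{ij}=\frac{W(U_i,U_j)}{\sqrt{n\theta_i\theta_j}} .
\end{equation}
The conditional variances of $H$ form a profile with probability tending to one. The choice of $\theta$ absorbs the missing diagonal of $\mathbf K_n$:
\[
n^{-1/2}\mathbf A_n-\tau=\theta^{1/2}(H+D-\tau)\theta^{1/2}.
\]
By Ostrowski's theorem on congruent matrices,
\[
n^{-1/2}\lambda_a(\mathbf A_n)-\tau=(1+O(n^{-1/2}))\bigl(\lambda_a(H+D)-\tau\bigr)
\]
for every $a$. With Lemma~\ref{lem:sampled-edge} this gives, uniformly in $a$,
\[
\xi_{n,a}=\bigl(1+O_p(n^{-1/2}\log n)\bigr)\tilde\xi_a+o_p(1).
\]
Lemma~\ref{lem:kernel} provides sets of latent configurations, of probability tending to one, on which (T1)--(T3) hold uniformly with $t^\infty=t$. On these sets $\sum_jt_j=\alpha^{(n)}+o(1)=O(\log^2n)$, and the index in Proposition~\ref{prop:def} equals $k_n$. The proposition applies to every sequence of such configurations. Integrating over the latent variables proves (1) and (2). Part (3) is Lemma~\ref{lem:limit}(ii).
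\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Lemma~\ref{lem:nonres} and Theorem~\ref{thm:crit}(2) give \eqref{eq:airy}. In particular, $\lambda_{k_n+1}(\mathbf A_n)=L_n+O_p(n^{-1/6})$.

\textbf{Case 1: Non-degenerate case.} If $\chi$ were constant, the second equation in \eqref{eq:edge} would give $Sg=1/g$. The first would then give $g=2/\tau$, so $S1$ would be constant. Hence $\sigma^2>0$, and the claim is the central limit theorem for $L_n$.

\textbf{Case 2: Degenerate case.} By uniqueness, $g=\bar s^{-1/2}$, $b=1$ and $\tau=2\sqrt{\bar s}$. Thus $L_n$ is deterministic and $\kappa^{1/3}=\sqrt{\bar s}$, and the claim is \eqref{eq:airy} with $m=1$.
\end{proof}

\appendix

\section{The edge equation and the sampled kernel}\label{app:A}

For a profile $S_n$ and $\im z>0$, the equation $1/g(z)=z-S_ng(z)$ has a unique solution with $\im g(z)<0$. Its components have the form $\int(z-x)^{-1}\rho_i(dx)$ for probability measures $\rho_i$ on $[-2,2]$ \citep{aekq}. If $g(z)$ is bounded, it extends continuously to the real line \citep[Corollary 1.3]{aek}. Let $\rho=n^{-1}\sum_i\rho_i$.

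\begin{lemma}[Edge data]\label{lem:edge}
Under Assumption~\ref{ass}, the following hold uniformly over profiles, for large $n$.
\begin{enumerate}
\item[(i)] The solution $g(z)$ is bounded. The discrete system \eqref{eq:edge} has a unique positive solution. It satisfies $\tau_n=\max\operatorname{supp}\rho$, $g_n=g(\tau_n)$ and $g_n,b_n\asymp1$.
\item[(ii)] If $u=g_n^2S_nu+e$, then $u_k=\av ub_{n,k}+O(|e_k|+\av{|e|})$.
\item[(iii)] $g(z)=g_n-b_n\sqrt{(z-\tau_n)/\kappa_n}+O(|z-\tau_n|)$ for $|z-\tau_n|\le c$.
\item[(iv)] Let $\hat g,\hat b\asymp1$ satisfy $1/\hat g+S_n\hat g=\hat\tau+e$ and $S_n\hat b=\hat b/\hat g^2+e'$, where $e$, $e'$ and $\av{\hat b}-1$ are uniformly $O(\epsilon)$ and $\epsilon\to0$. Then $g_n-\hat g$ and $b_n-\hat b$ are uniformly $O(\epsilon)$, and $\tau_n=\hat\tau+\av{\hat be}+O(\epsilon^2)$.
\end{enumerate}
Moreover, the population system \eqref{eq:edge} has a unique solution with $g,b\asymp1$.
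\end{lemma}

\begin{proof}
(i) We may assume $|z|\le3$. Put $h=|g(z)|$ and $y=-\im g(z)$. Then $y/h^2=\im z+S_ny$, so $\norm{hS_nh}\le1$ by the Perron--Frobenius theorem. Suppose that $h_1$ is the largest component. Testing $hS_nh$ on the vector $h$ gives $n^{-1}\sum_{j\ne1}h_j^2\le C$. The equation then gives $1/h_j\le C(1+h_1/n)$ for all $j$. The first column of $hS_nh$ has norm at most one, so $h_1/(1+h_1/n)\le C\sqrt n$. Hence $h_1\le C\sqrt n$, $\av{h^2}\le C$ and $h\ge c$.

If $u_j$ and $u_1$ lie in the same interval of the partition, subtracting their equations gives
\[
1/h_j\le1/h_1+C|u_j-u_1|^{1/2}+Cn^{-1/2}.
\]
Summing $h_j^2$ over these $j$ yields $\av{h^2}\ge c\log\min(h_1,n)-C$. Thus $h_1\le C$.

Put $\tau_n=\max\operatorname{supp}\rho$ and $g_n=g(\tau_n)$, a positive vector. At real points where $\rho$ has positive density, $y/h^2=S_ny$ and so $\norm{hS_nh}=1$. By continuity $\norm{g_nS_ng_n}=1$. Multiplying its Perron vector by $g_n$ and normalizing gives $b_n$, and the equation $b_n=g_n^2S_nb_n$ shows that $b_n\asymp1$. For any positive solution of the system and any positive vector $f$,
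\begin{equation}\label{eq:var}
\av{b_n(1/f+S_nf)}=\tau_n+\Bigl\langle\frac{b_n(f-g_n)^2}{fg_n^2}\Bigr\rangle .
\end{equation}
Applying this to two solutions, in both orders, shows that $\tau_n$ and $g_n$ are unique. Then $b_n$ is unique by Perron--Frobenius.

(ii) The matrix $Q=b_n^{-1}g_n^2S_nb_n$ is stochastic. Its entries are at most $C/n$, and at least $c/n$ off the diagonal. It therefore contracts oscillations by a fixed factor. For $w=u/b_n$ we have $Qw=Q(Qw)+Q(e/b_n)$, so $Qw$ has oscillation $O(\av{|e|})$. Since $w=Qw+e/b_n$, the claim follows.

(iii) Put $d=g(z)-g_n$ and $w=z-\tau_n$. Then
\[
S_nd-d/g_n^2+d^2/(g_n^2g(z))=w .
\]
While $\norm d_\infty$ is small, (ii) gives $d=\av db_n+O(|\av d|^2+|w|)$. Averaging the equation against $b_n$ removes the linear terms and gives $\kappa_n\av d^2=w+O(|\av d|^3+|\av d||w|+|w|^2)$. Hence $\norm d_\infty\le C|w|^{1/2}$, and by continuity this persists for $|w|\le c$. The sign of the root is fixed by $\im d\le0$.

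(iv) The vector $d=g_n-\hat g$ satisfies $S_nd-d/(\hat gg_n)=\tau_n-\hat\tau-e$. Averaging against $\hat b$ gives
\begin{equation}\label{eq:taudiff}
\av{\hat b}(\tau_n-\hat\tau)=\av{\hat be}+\av{e'd}+\av{\hat bd^2/(\hat g^2g_n)}.
\end{equation}
Thus $\tau_n\ge\hat\tau-C\epsilon$. With \eqref{eq:var} for $f=\hat g$, this gives $|\tau_n-\hat\tau|+\av{d^2}\le C\epsilon$. The equation for $d$ now gives $\norm d_\infty\le C\sqrt\epsilon$, and then $d=g_n^2S_nd+O(\epsilon)$. By (ii), $d=\av db_n+O(\epsilon)$. The symmetry of $S_n$ gives $\av{b_n\hat b(\hat g^{-2}-g_n^{-2})}=O(\epsilon)$, which forces $\av d=O(\epsilon)$. Applying (ii) to $\hat b$ gives the bound on $b_n-\hat b$, and \eqref{eq:taudiff} gives the expansion of $\tau_n$.

For the last assertion, use the profiles $s(i/n,j/n)/n$. The equations extend $1/g_n$ and $b_n/g_n^2$ to functions that are uniformly H\"older on each interval of the partition. The Arzel\`a--Ascoli theorem gives a population solution, and uniqueness follows as in (i).
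\end{proof}

\begin{lemma}[The sampled edge]\label{lem:sampled-edge}
For the conditional variances of $H$ in \eqref{eq:HD}, with probability tending to one,
\[
\max_i|g_{n,i}-g(U_i)|+\max_i|b_{n,i}-b(U_i)|+|\kappa_n-\kappa|\le Cn^{-1/2}\log n .
\]
Moreover, $\sqrt n\,\tau_n=L_n+O_p(n^{-1/2}\log^2n)$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality and a union bound, Lemma~\ref{lem:edge}(iv) applies to $\hat g_i=g(U_i)$, $\hat b_i=b(U_i)$ and $\hat\tau=\tau$, with $\epsilon=n^{-1/2}\log n$. It remains to evaluate
\[
\av{\hat be}=\frac1{n^2}\sum_{i\ne j}\frac{b(U_i)s(U_i,U_j)g(U_j)}{\theta_i\theta_j}-\frac1n\sum_i(bSg)(U_i).
\]
Expand $1/(\theta_i\theta_j)$ and use the Hoeffding decomposition. Since $gSb=\chi$ and $bSg+gSb=\tau b$, the result is $n^{-1}\sum_i(\chi(U_i)-\tau/2)-\beta n^{-1/2}+O_p(n^{-1})$.
\end{proof}

Summing \eqref{eq:chris} over dyadic scales gives, uniformly in $x$,
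\begin{equation}\label{eq:chris2}
\sum_{|\mu_k|<\epsilon}|\mu_k|\psi_k(x)^2\le C\epsilon^{1/3},\qquad
\sum_k\min(1,\sqrt n|\mu_k|)\,\psi_k(x)^2\le Cn^{1/3}.
\end{equation}
Hence $\sum_k\mu_k\psi_k(x)\psi_k(y)$ converges uniformly. By piecewise continuity it equals $W(x,y)$ everywhere, including on the diagonal.

\begin{lemma}[The sampled kernel]\label{lem:kernel}
Under the hypotheses of Theorem~\ref{thm:crit}, let $D$ be as in \eqref{eq:HD}. With probability tending to one, $T$ exists, (T1) and (T2) hold, and $g_n^{1/2}Dg_n^{1/2}$ has exactly $k_n$ eigenvalues above one. Moreover, $\delta_2((t_j)_j,t^{(n)})\to_p0$ and $\sum_jt_j-\alpha^{(n)}\to_p0$.
\end{lemma}

\begin{proof}
Put $V_{ik}=(|\vartheta_k|/(n\theta_i))^{1/2}\psi_k(U_i)$ and $\Sigma=\diag(\sgn\vartheta_k)$. Then
\[
D=V(\Sigma+|\vartheta|)^{-1}V^\T,\qquad \E\norm V_\HS^2\le Cn^{1/3}\log^2n.
\]
For $w\in\{g,b\}$, put $B_w=V^\T w_nV$ and $\bar B_w=(|\vartheta_k\vartheta_l|^{1/2}\int w\psi_k\psi_l)_{kl}$. By Lemma~\ref{lem:sampled-edge}, replacing $w_{n,i}/\theta_i$ with $w(U_i)$ changes $B_w$ by $o_p(1)$ in trace norm. After this replacement, $B_w$ is an average of $n$ independent rank-one operators with mean $\bar B_w$ and norm $w(U_i)\Lambda_n(U_i)$. Since $\int\Lambda_n^2=o(n)$,
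\begin{equation}\label{eq:gram}
\norm{B_w-\bar B_w}_\HS\to_p0,\qquad\tr\Sigma(B_w-\bar B_w)\to_p0 .
\end{equation}
Note that $\bar B_g=|\vartheta|$. Put $\Gamma=B_g-|\vartheta|$ and work on the event $\norm\Gamma\le1/10$. The Woodbury identity gives
\[
T=V(\Sigma-\Gamma)^{-1}V^\T .
\]

\emph{The index.} For $0\le u\le1$ put $B^u=|\vartheta|+u\Gamma\ge0$. The compact operator $(B^u)^{1/2}(\Sigma+|\vartheta|)^{-1}(B^u)^{1/2}$ never has the eigenvalue one, because $\Sigma-u\Gamma$ is invertible. Its nonzero eigenvalues are $\sqrt n\mu_k$ at $u=0$, and are those of $g_n^{1/2}Dg_n^{1/2}$ at $u=1$.

\emph{Condition (T1).} Write $Ty=Vc$ with $c=\Sigma(V^\T y+\Gamma c)$, and put $M=(1+|\vartheta|)^{1/2}$. Since $M^{-1}B_gM^{-1}\le2$, we have $\norm{VM^{-1}}\le C$. Therefore
\[
\norm{M^{-1}c}\le C\norm y+\norm c/10,\qquad
c^\T|\vartheta|c\le C\norm{Vc}^2+\norm c^2/10 .
\]
Because $1\le M^2\le M^{-2}+2|\vartheta|$, these bounds give $\norm{Mc}\le C(\norm y+\norm{Ty})$. Also $|\vartheta_k|/(1+|\vartheta_k|)\le\min(1,\sqrt n|\mu_k|)$. By \eqref{eq:chris2}, each row of $VM^{-1}$ thus has norm at most $C\Psi$. This proves (T1).

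\emph{Condition (T2).} The trace norm of $T$ is at most $2\norm V_\HS^2$, which gives the first bound. Put $\epsilon=n^{-1/50}$ and obtain $V'$ from $V$ by setting to zero the columns with $\sqrt n|\mu_k|\ge\epsilon$. By \eqref{eq:chris} there are at most $Cn^{1/3}\epsilon^{-2/3}$ such columns, and \eqref{eq:chris2} gives $\norm{V'}_\HS^2\le Cn^{1/3}\epsilon^{1/3}$. So $T$ is a matrix of rank at most $Cn^{1/3}\epsilon^{-2/3}$ plus one of trace norm at most $Cn^{1/3}\epsilon^{1/3}$. Hence $\sum_j\min(|t_j|,\epsilon\Psi)\le C\epsilon^{1/3}$.

\emph{The parameters.} The nonzero $\omega t_j$ are the nonzero eigenvalues of $B_b^{1/2}(\Sigma-\Gamma)^{-1}B_b^{1/2}$. Likewise, $(\kappa n)^{1/3}t^{(n)}$ lists those of $\bar B_b^{1/2}\Sigma\bar B_b^{1/2}$. Both $B_b$ and $\bar B_b$ have Hilbert--Schmidt norm $O_p(n^{1/3})$ and trace $O_p(n^{1/3}\log^2n)$. By \eqref{eq:gram},
\[
\norm{B_b^{1/2}-\bar B_b^{1/2}}\le\norm{B_b-\bar B_b}^{1/2}\to_p0,\qquad\norm{(\Sigma-\Gamma)^{-1}-\Sigma}_\HS\to_p0.
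\]
The two operators therefore differ by $o_p(n^{1/3})$ in Hilbert--Schmidt norm. By the last bound and \eqref{eq:gram}, so do their traces. The Hoffman--Wielandt inequality and the bound on $\kappa_n-\kappa$ finish the proof.
\end{proof}

\begin{lemma}[Most sample sizes are non-resonant]\label{lem:nonres}
Let $W$ satisfy Assumption~\ref{ass} and be piecewise Lipschitz. Then \eqref{eq:chris} holds. Along a set of density one, \eqref{eq:cond} holds with $t=0$, and $\alpha^{(n)}\to0$. If $W$ has finite rank, this is true along all integers.
\end{lemma}

\begin{proof}
Fix $x$ and suppose that $A^2=\sum_{|\mu_k|\ge\epsilon}\psi_k(x)^2>0$. The function $f=A^{-1}\sum_{|\mu_k|\ge\epsilon}\psi_k(x)\psi_k$ has $f(x)=A$ and $\int gf^2=1$. It is the image under the kernel $W$ of a function of $L^2$ norm at most $C/\epsilon$, so it is piecewise Lipschitz with constant $C/\epsilon$. Hence $A^2\min(1,\epsilon A)\le C$, which proves \eqref{eq:chris}.

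Up to finite rank, the operator with kernel $W$ is an integration operator composed with the Hilbert--Schmidt operator with kernel $\partial_xW$. Their singular values are $O(k^{-1})$ and $o(k^{-1/2})$. This gives the classical bound $|\mu_k|=o(k^{-3/2})$, in order of decreasing modulus. With $w_k=\min(1,\sqrt N|\mu_k|)$, it follows that
\[
\varrho=N^{-1/3}\sum_kw_k+1/\log N\to0\qquad\text{as }N\to\infty.
\]

Let $n$ be uniform on the integers in $[N,2N)$, and put $M=\sqrt\varrho\,N^{1/3}$. Call $k$ resonant if $1/2<\sqrt N\mu_k<2$. Non-resonant modes have $|\vartheta_k|\le Cw_k$. There are at most $2\varrho N^{1/3}$ resonant modes, and each has $\Prob(|\vartheta_k|>y)\le C/y$ for $1\le y\le N$. Thus the event $\Omega=\{\max_k|\vartheta_k|\le M\}$ has probability at least $1-C\sqrt\varrho$, and for all $k$
\[
\E[|\vartheta_k|;\Omega]\le Cw_k\log N,\qquad\E[\vartheta_k^2;\Omega]\le CMw_k^2 .
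\]
Summing, and using Minkowski's inequality and \eqref{eq:chris2} for the third bound, we get
\[
\E[\norm\vartheta_1;\Omega]\le CN^{1/3}\log N,\qquad
\E[\norm\vartheta_2^2;\Omega]\le C\varrho^{3/2}N^{2/3},\qquad
\E\Bigl[\int\Lambda_n^2;\Omega\Bigr]\le C\sqrt\varrho\,N .
\]
By Markov's inequality, all but a vanishing proportion of these $n$ satisfy $\norm\vartheta_1\le n^{1/3}\log^2n$, $\norm\vartheta_2^2\le\varrho n^{2/3}$ and $\int\Lambda_n^2\le\varrho^{1/4}n$.

Next, $(\kappa n)^{1/3}\alpha^{(n)}=\sum_k\vartheta_k\int b\psi_k^2$. The non-resonant part is $O(\varrho N^{1/3})$. The resonant part is $\sum_ka_k/(y-\mu_k)$ at $y=n^{-1/2}$, where $0<a_k\le CN^{-1/2}$. By Boole's identity, the set of $y$ where this function exceeds $M$ in modulus has measure $2\sum_ka_k/M\le C\sqrt\varrho\,N^{-1/2}$. The set consists of $O(N^{1/3})$ intervals, and the points $n^{-1/2}$ have spacing of order $N^{-3/2}$. It therefore contains $o(N)$ of them, and the other $n$ have $\alpha^{(n)}=O(\sqrt\varrho)$.

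The union of the remaining $n$ over $N=2^j$ is the required set. In finite rank, $\norm\vartheta_1$ is bounded for large $n$ and the claims are immediate.
\end{proof}

\section{Resolvent identities}\label{app:B}

From now on we work in the setting of Proposition~\ref{prop:def} and drop the subscript $n$ from $S,\tau,g,b,\kappa$. Until the final proof, we use only that $T$ is symmetric and satisfies (T1) and (T2). We write $X\prec Y$, or $X=O_\prec(Y)$, if $\Prob(|X|>n^\epsilon Y)\le n^{-K}$ for all $\epsilon,K>0$ and large $n$, uniformly in the indices and deterministic vectors involved.

\subsection{Inputs and a local law after deformation}

Let $G(z)=(z-H)^{-1}$. We use two published results. Both concern real symmetric matrices with independent centered entries such that $\E|H_{ij}|^p\le C_pS_{ij}^{p/2}$ for all $p$. We state them when the variances form a profile. Their remaining hypotheses are the boundedness of $g(z)$ and, for the second, a square-root edge with slope parameter $\kappa^{-1/3}$. These are Lemma~\ref{lem:edge}(i) and (iii).
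\begin{itemize}
\item[(I1)] \citep[Theorem 1.13]{aek} For deterministic unit vectors $x,y$, $|z-\tau|\le c$ and $\im z\ge n^{-3/4}$,
\[
x^\T(G(z)-g(z))y\prec\frac{|z-\tau|^{1/4}}{\sqrt{n\im z}}+\frac1{n\im z}.
\]
\item[(I2)] \citep{aeks} If also $S_{ii}=1/n$ for all $i$, then $((\lambda_a(H)-\tau)/\ell)_{a\le m}\Rightarrow(x_a)_{a\le m}$ for each $m$.
\end{itemize}

Write $T=\omega\sum_jt_jv_jv_j^\T$ with $v_i^\T bv_j=\delta_{ij}$, and let $T_j$ be the sum of the first $j$ terms. Then $T_j=T\Pi_j$, where $\Pi_j=\sum_{i\le j}bv_iv_i^\T$ has bounded norm. So (T1) holds for every $T_j$. Since $\norm{T_j}\prec\Psi^{-1}$ and $Tbv_j=\omega t_jv_j$, it gives in turn
\begin{equation}\label{eq:Tb}
\norm{T_je_k}\prec1,\qquad(T_j)_{kl}\prec\Psi,\qquad\norm{v_j}_\infty\le C\Psi(1+|\omega t_j|^{-1}),
\end{equation}
where the $e_k$ are the coordinate vectors.

Throughout, $z=\tau+\ell\zeta$. Unless stated otherwise, $|\re\zeta|\le n^{o(1)}$ and $|\im\zeta|$ lies in a fixed compact subset of $(0,\infty)$. Put $\Delta=G(z)-g$, where $g=g(\tau)$ is real. Since $\im\Delta$ is definite, we may define
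\begin{equation}\label{eq:PR}
\begin{gathered}
\Delta_j=\Delta(1-T_j\Delta)^{-1},\qquad
P_j=G(1-T_j\Delta)^{-1}=g+(1+gT_j)\Delta_j,\\
R_j=P_j(1+T_jg)=g+gT_jg+(1+gT_j)\Delta_j(1+T_jg).
\end{gathered}
\end{equation}
Then $P_j^{-1}=(1+T_jg)(z-H)-T_j$. Its determinant $f_j=\det(z-H)\det(1-T_j\Delta)$ is a real polynomial with only real zeros. Set
\[
m_j=\partial_\zeta\log f_j-\omega\av g=\ell\tr(R_j-g),\qquad q_j=\omega v_j^\T\Delta_{j-1}v_j .
\]
Both belong to $\mathcal H$ as functions of $\zeta$. The rank-one determinant formula gives
\begin{equation}\label{eq:step}
\log f_j=\log f_{j-1}+\log(1-t_jq_j),\qquad m_j=m_{j-1}+\partial_\zeta\log(1-t_jq_j).
\end{equation}
We fix branches by taking principal logarithms here and in $\log f_0=\sum_a\log(z-\lambda_a(H))$. The resolvent identity gives
\begin{equation}\label{eq:res}
\Delta_j(z)-\Delta_j(z')=-(z-z')P_j(z)^\T P_j(z').
\end{equation}
For $k\ne l$, let $\partial_{kl}$ denote the derivative in $H_{kl}=H_{lk}$, and put $E=e_ke_l^\T+e_le_k^\T$. Then
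\begin{equation}\label{eq:der}
\partial_{kl}\Delta_j=P_j^\T EP_j,\quad\partial_{kl}P_j=R_jEP_j,\quad\partial_{kl}R_j=R_jER_j,\quad\partial_{kl}\log f_j=-2(R_j)_{kl}.
\end{equation}
All these matrices have norm at most $n^C$, because $\im\Delta^{-1}\ge n^{-C}$ in the upper half-plane. Hence $\prec$ bounds pass to expectations.

Call a deterministic real vector $x$ \emph{flat} if $\norm x\prec1$ and $\norm x_\infty\prec\Psi$.

\begin{lemma}[Local law after deformation]\label{lem:local}
For deterministic $x,y$ we have $x^\T\Delta_jy\prec\Psi\norm x\norm y$. If $x$ is flat and $y$ is real with $\norm y\prec1$, then $\tilde y=\Psi(1+T_jg)y$ is flat, and
\begin{equation}\label{eq:local}
(R_j)_{kl}=g_k\delta_{kl}+O_\prec(\Psi),\qquad\norm{P_jx}_\infty\prec\Psi,\qquad y^\T P_jx\prec1,\qquad R_jy=\Psi^{-1}P_j\tilde y .
\end{equation}
The bounds hold uniformly when one entry $H_{kl}=H_{lk}$ is varied in $[-n^{-1/2},n^{-1/2}]$.
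\end{lemma}

\begin{proof}
Fix a small $\epsilon>0$ and first take $\zeta=\ii n^\epsilon$. By (I1) and Lemma~\ref{lem:edge}(iii), $\Delta=-\omega^{-1}\sqrt\zeta\,b+\mathcal E$, where $x^\T\mathcal Ey\prec n^{-\epsilon/4}\Psi$ for unit vectors. Varying one entry changes $x^\T Gy$ by $O_\prec(n^{-1/2})$ and so preserves this bound.

Let $V$ have columns $|\omega t_i|^{1/2}v_i$, for $i\le j$ with $t_i\neq0$, and let $\Sigma=\diag(\sgn t_i)$. Then
\[
\Delta_j=\Delta+\Delta V(\Sigma-V^\T\Delta V)^{-1}V^\T\Delta,\qquad
\Sigma-V^\T\Delta V=\diag(\sgn t_i+|t_i|\sqrt\zeta)-V^\T\mathcal EV .
\]
The entries of the diagonal matrix have modulus at least $2^{-1/2}$, while $\norm{V^\T\mathcal EV}_\HS\prec n^{-\epsilon/4}\sum_i|t_i|$. By (T2), the inverse is $O_\prec(1)$. Also $\norm{V^\T\Delta x}\prec n^{\epsilon/2}\Psi^{1/2}$. Hence $x^\T\Delta_jx\prec n^\epsilon\Psi$ at this value of $\zeta$.

For real $x$ the function $x^\T\Delta_jx$ lies in $\mathcal H$. So \eqref{eq:pick} transfers the bound to every admissible $\zeta$, at the cost of a factor $Cn^\epsilon$. Polarization proves the first claim, since $\epsilon$ is arbitrary. The others follow from \eqref{eq:Tb} and \eqref{eq:PR}.
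\end{proof}

\subsection{A chi-square identity}

We use the cumulant expansion
\begin{equation}\label{eq:cum}
\E[H_{kl}F]=S_{kl}\E[\partial_{kl}F]+\tfrac12\E[H_{kl}^3]\,\E[\partial_{kl}^2F]+O\bigl(n^{-2}\,\E\sup|\partial_{kl}^3F|\bigr),
\end{equation}
where the supremum is over $|H_{kl}|\le n^{-1/2}$.

Call a function $\Phi$ of $H$ \emph{regular} if $\Phi\prec1$ and $\partial_{kl}^p\Phi\prec\Psi$ for $p=1,2,3$. We require these bounds to be uniform when one entry is varied, and the same quantities to be deterministically $O(n^C)$. Products of regular functions are regular. By \eqref{eq:der} and \eqref{eq:local}, the following are regular:
\begin{itemize}
\item $\omega x^\T\Delta_jx$ and $y^\T P_jx$, for flat $x$ and $\norm y\prec1$;
\item $\Psi^{-1}n^{-1}\sum_kw_k((R_j)_{kk}-g_k)$ for bounded $w$, and in particular $m_j$.
\end{itemize}
The derivative bounds also hold for $\im\log f_j$, because $\partial_{kl}^2\log f_j=-2g_kg_l+O_\prec(\Psi)$ has a real leading term.

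\begin{lemma}[Averaging one index]\label{lem:index}
Let $\Phi$ be regular and let $v,x$ be flat. Put $r_k=(R_j)_{kk}-g_k$, $p=P_j(z)v$ and $p'=P_{j'}(z')x$. Then
\begin{align}
\E[\Phi r_k]&=b_k\E[\Phi\av r]+O_\prec(\Psi\varepsilon_k),\label{eq:one}\\
\E[\Phi p_kp_k']&=b_k\E[\Phi\av{pp'}]+O_\prec(\Psi^2\varepsilon_k),\label{eq:two}
\end{align}
where $\varepsilon_k=n^{-1/6}+\norm{T_je_k}+\Psi^{-1}(|(T_j)_{kk}|+|v_k|)$. Moreover, $\av\varepsilon\prec n^{-1/6}$.
\end{lemma}

\begin{proof}
The last bound holds because the trace norm of $T_j$ is $O_\prec(\Psi^{-1})$ and $\norm v_1\prec\sqrt n$. Write $R=R_j$. From $(z-H)P_j=1+T_j\Delta_j$ we get
\[
zR_{kk}-(HR)_{kk}=1+O_\prec(\Psi\varepsilon_k),\qquad zp_k-(Hp)_k=O_\prec(\Psi\varepsilon_k).
\]
Multiply the first relation by $\Phi$ and the second by $\Phi p_k'$, and apply \eqref{eq:cum}. The first derivatives are
\[
\partial_{kl}(\Phi R_{lk})=\Phi R_{ll}R_{kk}+O_\prec(\Psi^2),\qquad
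\partial_{kl}(\Phi p_k'p_l)=\Phi(g_lp_kp_k'+g_kp_lp_l')+O_\prec(\Psi^3).
\]
After summation over $l$, the higher terms are $O_\prec(n^{-1/2})$ and $O_\prec(n^{-1/2}\Psi^2)$, respectively. Now use $z-(Sg)_k=1/g_k+O_\prec(\Psi^2)$. The vector $u_k=\E[\Phi r_k]$ satisfies $u=g^2Su+O_\prec(\Psi\varepsilon)$, and the vector $u_k=\E[\Phi p_kp_k']$ satisfies $u=g^2Su+O_\prec(\Psi^2\varepsilon)$. Lemma~\ref{lem:edge}(ii) completes the proof.
\end{proof}

\begin{lemma}[Chi-square identity]\label{lem:stein}
Let $v$ be a flat multiple of $v_{j+1}$ and put $q=\omega v^\T\Delta_jv$. Let $F$ be a fixed smooth function, bounded with all its derivatives, of finitely many variables $m_{j'}(\zeta')$ and $\im\log f_{j'}(\zeta')$ with $j'\le j$. For fixed $N\ge0$, put $\Phi=F\prod_{a=1}^Nq(\zeta_a)$, and let $\Phi_a$ be this product with the factor $q(\zeta_a)$ omitted. Then, uniformly in $j$,
\begin{equation}\label{eq:stein}
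\E[\Phi q(\zeta)]=(v^\T bv)\,\E\Bigl[\Phi m_j(\zeta)-2\sum_{a=1}^N\Phi_a\frac{q(\zeta)-q(\zeta_a)}{\zeta-\zeta_a}\Bigr]+O_\prec(n^{-1/6}).
\end{equation}
At coinciding points the quotient is a derivative.
\end{lemma}

\begin{proof}
Write $p=P_j(z)v$, $R=R_j(z)$ and $r_k=R_{kk}-g_k$. By \eqref{eq:PR}, $\Delta_jv=p-g(z-H)p$. With \eqref{eq:edge} this gives
\[
v^\T\Delta_jv=\sum_{i,k}v_ig_i(H_{ik}p_k-S_{ik}g_kp_i)+O_\prec(\ell).
\]
Multiply by the regular function $\Phi$ and apply \eqref{eq:cum}. We must evaluate the result up to $O_\prec(\Psi n^{-1/6})=O_\prec(n^{-1/2})$.

\emph{Higher cumulants.} The remainder is $O_\prec(n^{-1}\norm v_1\Psi)$. In the third-order term, $\partial_{ik}^2(\Phi p_k)=2g_ig_k\Phi p_k+O_\prec(\Psi^2)$, and the error contributes $O_\prec(n^{-1/2}\norm v_1\Psi^2)=O_\prec(\Psi^2)$. For fixed $i$, the sum $\sum_k\E[H_{ik}^3]g_kp_k$ equals $y^\T p$ with $y$ deterministic and $\norm y\le C/n$. It is $O_\prec(1/n)$ by \eqref{eq:local}. The sum over $i$ is therefore $O_\prec(n^{-1/2})$.

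\emph{Second cumulants.} Define deterministic vectors $y^k$ by $y_i^k=nS_{ik}g_iv_i$, so that $\norm{y^k}\prec1$. The remaining terms are
\begin{equation}\label{eq:three}
\frac1n\sum_k\E\Bigl[\Phi r_k\,(y^k)^\T p+\Phi p_k(Ry^k)_k+p_k\sum_iy_i^k\partial_{ik}\Phi\Bigr].
\end{equation}
We apply Lemma~\ref{lem:index} for each $k$, with $y^k$ held fixed. The errors average to $O_\prec(\Psi n^{-1/6})$. The main terms are linear in $b_ky^k$, so summation over $k$ replaces $y^k$ by
\[
\bar y=\frac1n\sum_kb_ky^k=g(Sb)v=bv/g .
\]
This vector is flat, and $T_{j'}g\bar y=T_{j'}bv=0$ for $j'\le j$. Hence, at every admissible spectral parameter,
\begin{equation}\label{eq:orth}
\bar y^\T P_jv=v^\T bv+O_\prec(\Psi),\qquad\norm{R_{j'}\bar y}_\infty=\norm{P_{j'}\bar y}_\infty\prec\Psi .
\end{equation}

For the first term of \eqref{eq:three}, use \eqref{eq:one} with the regular function $\Phi\,(y^k)^\T p$. Its main part is
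\[
\E[\Phi\av r\,\bar y^\T p]=\omega^{-1}(v^\T bv)\E[\Phi m_j(\zeta)]+O_\prec(\Psi^2).
\]
For the second term, write $Ry^k=\Psi^{-1}P_j\tilde y^k$ and use \eqref{eq:two}. Its main part is $\E[\Phi\av{p\,(R\bar y)}]$, which is $O_\prec(\Psi^2)$ by \eqref{eq:orth}.

In the third term, suppose first that the derivative falls on $F$. By \eqref{eq:der} and Cauchy's formula, $\partial_{ik}$ of each argument of $F$ is an integral of $R_{j'}(z')_{ik}$ against a deterministic measure in $\zeta'$ of bounded variation. These terms have the same form as the second one, and their main parts are also $O_\prec(\Psi^2)$.

Finally, $\partial_{ik}q(\zeta_a)=2\omega p_i'p_k'$ with $p'=P_j(\tau+\ell\zeta_a)v$. Use \eqref{eq:two} with the regular function $\Phi_a\,(y^k)^\T p'$. By \eqref{eq:orth} and \eqref{eq:res}, the main part is
\[
2\omega\E[\Phi_a\av{pp'}\,\bar y^\T p']=-\frac2\omega(v^\T bv)\,\E\Bigl[\Phi_a\frac{q(\zeta)-q(\zeta_a)}{\zeta-\zeta_a}\Bigr]+O_\prec(\Psi^2).
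\]
Adding the terms and multiplying by $\omega$ gives \eqref{eq:stein}.
\end{proof}

\subsection{Counting eigenvalues and the undeformed limit}

For a symmetric matrix $X$, let $N_X(x)$ be the number of eigenvalues above $\tau+\ell x$. Put
\[
m_X(\zeta)=\ell\tr((z-X)^{-1}-g),\qquad A_X(\zeta)=\sum_a\arg(z-\lambda_a(X)).
\]

\begin{lemma}[Counting]\label{lem:count}
Let $X,X'$ be random symmetric $n\times n$ matrices such that $m_X(\ii)$ and $m_{X'}(\ii)$ are tight, and let $k=k(n)\ge0$ be an integer. Suppose that $A_{X'}(\zeta)-A_X(\zeta)-\pi k\to_p0$ for each fixed $\zeta$ with $\im\zeta>0$. Then for every $M$,
\[
\int_{-M}^M\Prob\bigl(N_{X'}(x)\ne N_X(x)+k\bigr)\,dx\to0 .
\]
Consequently, $(\lambda_k(X')-\tau)/\ell\to_p\infty$, and $\lambda_{k+a}(X')-\lambda_a(X)=o_p(\ell)$ for each fixed $a$ such that $(\lambda_a(X)-\tau)/\ell$ is tight.
\end{lemma}

\begin{proof}
Put $K=|m_X(\ii)|+|m_{X'}(\ii)|$ and fix $0<\eta<1$. The two functions have at most $C_MK$ poles in $[-M-1,M+1]$. So the points of $[-M,M]$ within $\sqrt\eta$ of a pole have measure at most $C_MK\sqrt\eta$. At any other $x$, comparison with $\zeta=\ii$ in the partial fraction expansion bounds both functions by $C_MK/\sqrt\eta$ on the segment from $x$ to $x+\ii\eta$. Integrating their difference along this segment gives
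\[
\bigl|(A_{X'}-A_X)(x+\ii\eta)-\pi(N_{X'}-N_X)(x)\bigr|\le C_MK\sqrt\eta .
\]
The counting functions are integer valued. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{lemma}[The undeformed matrix]\label{lem:base}
The conclusion of (I2) holds for $H$, and $m_0\Rightarrow\mathfrak a_0$ in $\mathcal H$. The limit \eqref{eq:a0} exists almost surely, and $\E|\mathfrak a_0(\ii\eta)+\sqrt{\ii\eta}|^2\le C\eta^{-2}$ for $\eta\ge1$.
\end{lemma}

\begin{proof}
\emph{A moment bound.} Fix $\zeta=\ii\eta$ with $\eta\ge1$. Put $r_k=G_{kk}-g_k$ and $\Phi=\overline{\zeta-m_0^2}$. Apply \eqref{eq:cum} to $\Phi(HG)_{kk}=\Phi(zG_{kk}-1)$. Since $\partial_{kl}^2(\Phi G_{lk})\prec\Psi$, we get
\[
\E\bigl[\Phi\bigl(\ell\zeta g_k+r_k/g_k-g_k(Sr)_k-r_k(Sr)_k\bigr)\bigr]
=\sum_lS_{kl}\E[\Phi G_{kl}^2+G_{kl}\partial_{kl}\Phi]+O_\prec(\ell n^{-1/6}).
\]
Average against $b_k/g_k$. The terms linear in $r$ cancel, by \eqref{eq:edge}. Two applications of \eqref{eq:one}, with $j=0$ and $v=0$, replace $r_k(Sr)_k$ by $b_k(Sb)_k\av r^2$. The left side thus becomes $\E[\Phi(\ell\zeta-\kappa\av r^2)]=\ell\,\E|\Phi|^2$, up to $O_\prec(\ell n^{-1/6})$.

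On the right, $|\partial_{kl}\Phi|=4|m_0|\,\ell|(G^2)_{kl}|$. Moreover $\ell\norm{G^2}_\HS\le\norm G_\HS/\eta$ and $n^{-2}\norm G_\HS^2\le C\ell|m_0|/\eta$. Therefore
\[
\E|\Phi|^2\le C\,\E\bigl[|\Phi||m_0|/\eta+|m_0|^2/\eta^2\bigr]+o(1),
\]
with $C$ independent of $\eta$. Since $|m_0|^2\le\eta+|\Phi|$, Young's inequality gives $\limsup_n\E|\Phi|^2\le C/\eta$. As $\im m_0<0$, we have $|m_0-\sqrt{\ii\eta}|^2\ge\eta/2$. Hence
\begin{equation}\label{eq:m0}
\limsup_n\E|m_0(\ii\eta)+\sqrt{\ii\eta}|^2\le C\eta^{-2}.
\end{equation}

\emph{The zero diagonal.} Put $H^u=H+n^{-1/2}\diag(B_i(u))$ for $0\le u\le1$, with independent Brownian motions $B_i$. By Lemma~\ref{lem:edge}(iv), the edge data change by $O(1/n)$. By (I1), for fixed $\zeta$ the resolvent of $H^u$ satisfies $G_{ii}=g_i+O_\prec(\Psi)$. It\^o's formula gives
\[
dA_{H^u}=-\frac1{\sqrt n}\sum_i\im G_{ii}\,dB_i-\frac1{2n}\sum_i\im(G_{ii}^2)\,du .
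\]
Thus $\E|A_{H^1}-A_H|\prec\Psi$, locally uniformly in $\zeta$. This difference is harmonic, so its gradient also tends to zero in probability. That is, $m_{H^1}-m_0\to_p0$. By \eqref{eq:m0}, Lemma~\ref{lem:count} applies with $k=0$, and it transfers (I2) from $H^1$ to $H$.

\emph{Identification.} By \eqref{eq:m0}, $m_0$ is tight in $\mathcal H$. Any subsequential limit $h$ has the Airy$_1$ process as its measure $\nu_h$ and satisfies the bound in \eqref{eq:m0}. So $h(\ii N)+\sqrt{\ii N}\to0$ almost surely along integers. This forces $c_h'=0$ and shows that $h$ is given by \eqref{eq:a0}.
\end{proof}

\section{Adding the modes}\label{app:C}

\begin{lemma}[Finitely many modes]\label{lem:head}
Fix $J$ and suppose that $t_1,\dots,t_J$ have nonzero limits. Then $m_J\Rightarrow\mathfrak a_J$, where \eqref{eq:chain} is run with these limits. The law of $\mathfrak a_J$ is a symmetric function of its $J$ parameters.
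\end{lemma}

\begin{proof}
We argue by induction, starting from Lemma~\ref{lem:base}. Suppose that $m_{j-1}\Rightarrow\mathfrak a_{j-1}$. The vector $v_j$ is flat by \eqref{eq:Tb}. Apply \eqref{eq:stein} at the points $\pm\ii$, with $F\ge0$ a compactly supported function of $m_{j-1}(\ii)$. By \eqref{eq:pick},
\[
\E[F|q_j(\ii)|^{2N}]\le C_{F,N}\,\E[F|q_j(\ii)|^{2N-1}]+o(1).
\]
All these moments are therefore bounded, and $(m_{j-1},q_j)$ is tight. Every subsequential limit $(\mathfrak a_{j-1},q)$ satisfies \eqref{eq:stein} without error, for all smooth compactly supported functions $F$ of finitely many values of $\mathfrak a_{j-1}$. This recursion determines all joint moments of the values of $q$, conditionally on $\mathfrak a_{j-1}$.

The series $\mathfrak q_j$ satisfies the same recursion. Indeed, $\E[(Z^2-1)\varphi(Z^2)]=2\E[Z^2\varphi'(Z^2)]$ for polynomials $\varphi$, and
\[
\sum_a\frac{Z_{j,a}^2}{(\zeta-y_a)(\zeta'-y_a)}=-\frac{\mathfrak q_j(\zeta)-\mathfrak q_j(\zeta')}{\zeta-\zeta'} .
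\]
Its values have conditional exponential moments, so the moments determine the conditional law. Thus $(m_{j-1},q_j)\Rightarrow(\mathfrak a_{j-1},\mathfrak q_j)$, and \eqref{eq:step} completes the induction.

For the symmetry, realize any $J$ nonzero parameters by $T=\omega\sum_{j\le J}t_jv_jv_j^\T$, where the $v_j$ are normalized indicators of disjoint sets of size $\lfloor n/J\rfloor$. Then (T1) and (T2) hold, and $m_J$ does not depend on the order of the terms. Zero parameters have no effect in \eqref{eq:chain}.
\end{proof}

We need two deterministic expansions. Let $h,q\in\mathcal H$ with $\im q<0$, let $\eta=\im\zeta>0$, and let $t$ be real with $|t|\le C\eta$. With the right sides evaluated at $\zeta$,
\begin{align}
\bigl[h+\partial_\zeta\log(1-tq)\bigr](\zeta+t)-h(\zeta)&=t(h-q)'+t^2\,O\Bigl(\frac{|q|^2}\eta+\frac{|h|+|q|}{\eta^2}\Bigr),\label{eq:exp1}\\
\im\Bigl[\int_\zeta^{\zeta+t}h+\log(1-tq(\zeta+t))\Bigr]&=t\im(h-q)+t^2\,O\Bigl(|q|^2+\frac{|h|+|q|}\eta\Bigr).\label{eq:exp2}
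\end{align}
If $|tq(\zeta+t)|\le1/2$, these follow from Taylor's formula and \eqref{eq:pick}. Otherwise, use $|\partial_\zeta\log(1-tq)|\le1/\eta$ and $|\arg(1-tq)|\le\pi$; the terms containing $q$ are then absorbed by the errors.

\begin{lemma}[The limit process]\label{lem:limit}
Let $t\in\ell^2$ and $h_j(\zeta)=\mathfrak a_j(\zeta+t_1+\dots+t_j)$.
\begin{enumerate}
\item[(i)] The sequence $h_j$ converges almost surely in $\mathcal H$. As $\eta\to\infty$, $\sup_j|h_j(\ii\eta)+\sqrt{\ii\eta}|=o_p(\sqrt\eta)$, uniformly over bounded subsets of $\ell^2$.
\item[(ii)] If $t$ has infinitely many negative entries, then $\Ai[t]$ is almost surely unbounded above.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given the past, $\mathfrak q_j-\mathfrak a_{j-1}$ is centered. At a point with imaginary part $\eta$, its conditional second moment is $2|\im\mathfrak a_{j-1}|/\eta$, and that of its derivative is at most $2|\im\mathfrak a_{j-1}|/\eta^3$.

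Fix $\eta\ge1$ and stop when $|h_j(\ii\eta)|$ first exceeds $2\sqrt\eta$. By \eqref{eq:exp1}, the stopped process $h_j(\ii\eta)-h_0(\ii\eta)$ is a martingale of variance at most $C\norm t_2^2$, plus terms whose absolute values have total expectation at most $C\norm t_2^2$. The constants do not depend on $\eta$. Doob's inequality and Lemma~\ref{lem:base} give the second assertion. They also show that the probability of ever stopping tends to zero as $\eta\to\infty$.

By \eqref{eq:pick}, the same stopping time bounds $h_j(\zeta)$ for any fixed $\zeta$. The same decomposition shows that $h_j(\zeta)$ converges almost surely on the event of no stopping. Vitali's theorem gives convergence in $\mathcal H$.

(ii) Fix $M$ and $\epsilon>0$, and take $m\le J$ with $t_m<0$. By Lemma~\ref{lem:head}, we may construct $h_J$ by performing step $m$ last. Its poles are then the zeros of $f=1+|t_m|q\in\mathcal H$, where $q$ is the last chi-square series, translated by $t_1+\dots+t_J$. By (i) and the second moment above, $q(\ii\eta)=-\sqrt{\ii\eta}+o_p(\sqrt\eta)$, uniformly in $m$ and $J$. In particular $q(\ii)$ is uniformly tight.

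The bounded harmonic function $-\pi^{-1}\arg f$ is the harmonic measure of $\{x\in\mathbb R:f(x)<0\}$. Choose $m$ with $|t_m|$ small. With probability at least $1-\epsilon$, $f(\ii)$ is then so close to one that $f$ must be positive somewhere in $[M,M+1]$.

With $m$ fixed, choose $\eta$ large. With probability at least $1-\epsilon$, we have $-\pi^{-1}\arg f(\ii\eta)>2/3$, since this quantity tends to $3/4$. Seen from $\ii\eta$, the complement of $[M+1,\eta^2]$ has harmonic measure tending to $1/2$. So $f$ is negative somewhere in $[M+1,\eta^2]$.

The function $f$ is continuous between its poles and tends to $-\infty$ as a pole is approached from the left. It therefore has a zero in $[M,\eta^2]$ with probability at least $1-2\epsilon$, for every $J\ge m$. Having a point in a given compact interval is a vaguely closed condition, so the bound passes to $\Ai[t]$. Since $M$ and $\epsilon$ are arbitrary, the claim follows.
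\end{proof}

We return to finite $n$, with $\sum_jt_j^2$ bounded. Fix $\zeta$ with $\im\zeta>0$ and put
\[
\zeta_j=\zeta+t_1+\dots+t_j,\qquad X_j=m_j(\zeta_j),\qquad Y_j=\im\log f_j(\zeta_j).
\]

\begin{lemma}[The remaining modes]\label{lem:tail}
For $M,\epsilon>0$ there is a constant $C$, independent of $J$, such that
\[
\Prob\bigl(|X_J|\le M,\ |X_n-X_J|+|Y_n-Y_J|>\epsilon\bigr)\le C\sum_{j>J}t_j^2+o(1).
\]
\end{lemma}

\begin{proof}
Take smooth compactly supported functions $\varphi_0$ and $\varphi$ with values in $[0,1]$. Let $\varphi_0=1$ on $\{|x|\le M\}$, let $\varphi(0,0)=1$, and let $\varphi(x,y)=0$ for $|x|+|y|\ge\epsilon$. Put
\[
w_j=(X_j-X_J,Y_j-Y_J),\qquad F_j=\varphi_0(X_J)\varphi(w_j).
\]
The probability in question is at most $\E[F_J-F_n]$. We bound each increment.

Suppose first that $|t_j|<n^{-1/3-1/50}$. By \eqref{eq:step}, \eqref{eq:exp1}, \eqref{eq:exp2} and Lemma~\ref{lem:local}, $\E|F_j-F_{j-1}|\prec|t_j|$. These indices contribute $o(1)$ in total, by (T2).

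For any other $j$, the vector $n^{-1/50}v_j$ is flat by \eqref{eq:Tb}. By homogeneity, \eqref{eq:stein} holds for $q_j$ and $N\le1$, with error $O_\prec(n^{-1/6+4/50})=O(n^{-1/12})$.

Let $\Omega$ be the event that $X_J\in\operatorname{supp}\varphi_0$ and $w_{j-1}\in\operatorname{supp}\varphi$. Off $\Omega$ we have $F_j-F_{j-1}\ge0$ and $\varphi_0(X_J)\nabla\varphi(w_{j-1})=0$. On $\Omega$, $X_{j-1}$ is bounded. Put $u=m_{j-1}-q_j$. Apply Taylor's formula for $\varphi$ to the linear terms of \eqref{eq:exp1} and \eqref{eq:exp2}, and its Lipschitz bound to the remainders. This gives, everywhere,
\[
F_j-F_{j-1}\ge t_j\,\varphi_0(X_J)\nabla\varphi(w_{j-1})\cdot\bigl(u'(\zeta_{j-1}),\im u(\zeta_{j-1})\bigr)-Ct_j^2\bigl(1+|q_j(\zeta_{j-1})|^2\bigr)\mathbf 1_\Omega .
\]
The first term has expectation $O(|t_j|n^{-1/12})$, by \eqref{eq:stein} with $N=0$ and Cauchy's formula.

For the second term, let $F\ge\mathbf 1_\Omega$ be a smooth compactly supported function of $X_{j-1}$. Use \eqref{eq:stein} with $N=1$, at $\zeta_{j-1}$ and its conjugate. It gives $\E[F|q_j|^2]\le C\E[F|q_j|]+o(1)$, and so $\E[F|q_j|^2]\le C$.

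Hence $\E[F_{j-1}-F_j]\le Ct_j^2+C|t_j|n^{-1/12}$. Sum over $j$ and use (T2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:def}]
Since $1+Tg=(1-Dg)^{-1}$, we have
\begin{equation}\label{eq:fn}
f_n=\det(z-H-D)/\det(1-Dg).
\end{equation}
So $m_n=m_{H+D}$, and its poles are the $\tilde\xi_a$.

Discard the zero entries of $t^\infty$, and fix a finite $J$ not exceeding the number that remain. By (T3), we can order the $t_j$ so that the first $J$ converge to $t_1^\infty,\dots,t_J^\infty$ and $\sum_{j>J}t_j^2\to\sum_{j>J}(t_j^\infty)^2$. By Lemma~\ref{lem:head}, $m_J(\,\cdot+t_1+\dots+t_J)$ converges in distribution to the function $h_J$ of Lemma~\ref{lem:limit}, formed from $t^\infty$. These functions converge as $J\to\infty$, and in particular they are tight. Lemma~\ref{lem:tail} and the converging-together theorem show that the finite-dimensional distributions of $m_n(\,\cdot+\sum_jt_j)$ converge to those of $\lim_Jh_J$. By \eqref{eq:pick}, the convergence holds in $\mathcal H$. Passing to the measures $\nu_h$ proves the first assertion.

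Now let $t^\infty=0$ and $\sum_jt_j\to0$. Lemma~\ref{lem:tail} with $J=0$, together with the tightness of $m_n$, gives $\im(\log f_n-\log f_0)(\zeta)\to_p0$ for each $\zeta$. Let $k$ be the number of eigenvalues of $g^{1/2}Dg^{1/2}$ above one. We claim that
\begin{equation}\label{eq:index}
\im(\log f_n-\log f_0)=A_{H+D}-A_H-\pi k .
\end{equation}
By \eqref{eq:fn}, the two sides differ by a constant on the upper half-plane.

To find the constant, note that $\det(1-T'\Delta)$ never vanishes on the vector space of real symmetric matrices $T'$. By \eqref{eq:step}, $\log f_n-\log f_0$ is the value at $T$ of its continuous logarithm that vanishes at $T'=0$. We may therefore compute it by adding the rank-one terms of any decomposition of $T$ and summing principal logarithms. Use the spectral decomposition of $g^{1/2}Tg^{1/2}$. Its eigenvalues are $d/(1-d)$, where $d$ runs over the eigenvalues of $g^{1/2}Dg^{1/2}$.

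As $z\to\ii\infty$ we have $\Delta\to-g$, so the successive factors tend to $1/(1-d)$. Those with $d<1$ contribute argument zero in the limit. Those with $d>1$ come from negative rank-one terms, so they lie in the lower half-plane and contribute $-\pi$. Since $A_{H+D}-A_H\to0$, this proves \eqref{eq:index}.

Lemma~\ref{lem:count}, with $X=H$ and $X'=H+D$, and Lemma~\ref{lem:base} now give the second assertion.
\end{proof}

\begingroup
\small
\begin{thebibliography}{99}
\bibitem[Aalipur(2026)]{aalipur} B.~Aalipur. Distributional limits for eigenvalues of graphon kernel matrices. arXiv:2601.04584, 2026.
\bibitem[Aizenman and Warzel(2015)]{aw} M.~Aizenman and S.~Warzel. On the ubiquity of the Cauchy distribution in spectral problems. \emph{Probab. Theory Related Fields}, 163, 2015.
\bibitem[Ajanki et~al.(2017)]{aek} O.~Ajanki, L.~Erd\H os, and T.~Kr\"uger. Universality for general Wigner-type matrices. \emph{Probab. Theory Related Fields}, 169, 2017. arXiv:1506.05098.
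\bibitem[Ajanki et~al.(2019)]{aekq} O.~Ajanki, L.~Erd\H os, and T.~Kr\"uger. Quadratic vector equations on complex upper half-plane. \emph{Mem. Amer. Math. Soc.}, 261, 2019.
\bibitem[Alt et~al.(2020)]{aeks} J.~Alt, L.~Erd\H os, T.~Kr\"uger, and D.~Schr\"oder. Correlated random matrices: band rigidity and edge universality. \emph{Ann. Probab.}, 48, 2020. arXiv:1804.07744.
\bibitem[Baik et~al.(2005)]{bbp} J.~Baik, G.~Ben Arous, and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 33, 2005.
\bibitem[Bickel and Sarkar(2016)]{bs} P.~Bickel and P.~Sarkar. Hypothesis testing for automated community detection in networks. \emph{J. R. Stat. Soc. Ser. B}, 78, 2016.
\bibitem[Bloemendal and Vir\'ag(2016)]{bv} A.~Bloemendal and B.~Vir\'ag. Limits of spiked random matrices II. \emph{Ann. Probab.}, 44, 2016.
\bibitem[Borodin and P\'ech\'e(2008)]{bp} A.~Borodin and S.~P\'ech\'e. Airy kernel with two sets of parameters in directed percolation and random matrix theory. \emph{J. Stat. Phys.}, 132, 2008.
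\bibitem[Bourgade et~al.(2022)]{bmp} P.~Bourgade, K.~Mody, and M.~Pain. Optimal local law and central limit theorem for $\beta$-ensembles. \emph{Comm. Math. Phys.}, 390, 2022.
\bibitem[Bykhovskaya et~al.(2025)]{bgs} A.~Bykhovskaya, V.~Gorin, and S.~Sodin. How weak are weak factors? Uniform inference for signal strength in signal plus noise models. arXiv:2507.18554, 2025.
\bibitem[Chatterjee and Huang(2024)]{ch} A.~Chatterjee and J.~Huang. Fluctuation of the largest eigenvalue of a kernel matrix with application in graphon-based random graphs. arXiv:2401.01866, 2024.
\bibitem[Dimitrov(2024)]{dimitrov} E.~Dimitrov. Airy wanderer line ensembles. Preprint, 2024.
\bibitem[Erd\H os et~al.(2012)]{ekyy} L.~Erd\H os, A.~Knowles, H.-T.~Yau, and J.~Yin. Spectral statistics of Erd\H os--R\'enyi graphs II. \emph{Comm. Math. Phys.}, 314, 2012.
\bibitem[Hwang et~al.(2020)]{hly} J.~Y.~Hwang, J.~O.~Lee, and W.~Yang. Local law and Tracy--Widom limit for sparse stochastic block models. \emph{Bernoulli}, 26, 2020.
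\bibitem[Khorunzhy et~al.(1996)]{kkp} A.~Khorunzhy, B.~Khoruzhenko, and L.~Pastur. Asymptotic properties of large random matrices with independent entries. \emph{J. Math. Phys.}, 37, 1996.
\bibitem[Knowles and Yin(2013)]{ky} A.~Knowles and J.~Yin. The isotropic semicircle law and deformation of Wigner matrices. \emph{Comm. Pure Appl. Math.}, 66, 2013.
\bibitem[Koltchinskii and Gin\'e(2000)]{kg} V.~Koltchinskii and E.~Gin\'e. Random matrix approximation of spectra of integral operators. \emph{Bernoulli}, 6, 2000.
\bibitem[Landon and Stojimirovic(2026)]{landon} B.~Landon and T.~Stojimirovic. Multilevel limits of spiked random matrix corners processes. arXiv:2608.01531, 2026.
\bibitem[Lee and Schnelli(2015)]{ls} J.~O.~Lee and K.~Schnelli. Edge universality for deformed Wigner matrices. \emph{Rev. Math. Phys.}, 27, 2015.
\bibitem[Lei(2016)]{lei} J.~Lei. A goodness-of-fit test for stochastic block models. \emph{Ann. Statist.}, 44, 2016.
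\bibitem[Liu and Zou(2025)]{lz} D.-Z.~Liu and G.~Zou. Edge universality for inhomogeneous random matrices. arXiv:2508.17838, 2025.
\bibitem[Najnudel and Vir\'ag(2021)]{nv} J.~Najnudel and B.~Vir\'ag. The bead process for beta ensembles. \emph{Probab. Theory Related Fields}, 179, 2021.
\bibitem[P\'ech\'e(2006)]{peche} S.~P\'ech\'e. The largest eigenvalue of small rank perturbations of Hermitian random matrices. \emph{Probab. Theory Related Fields}, 134, 2006.
\bibitem[Rudin(1959)]{rudin} W.~Rudin. Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.}, 10, 1959.
\end{thebibliography}
\endgroup
\end{document}
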